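# Provable Limits of Efficient Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining on many tasks can reveal the features that they share. Collins et al. proved this for binary tasks whose labels depend on the signs of $r$ hidden projections of a Gaussian input in $\mathbb R^d$, using about $4^rd$ tasks and $4^rd^2$ samples. We determine how far these requirements can be lowered under their task diversity assumption, up to factors polynomial in $r$ and $\log d$. With $n$ samples per task and unlimited computation, $T_\star=1+d/n+2^rd/n^2$ tasks are necessary and sufficient. For polynomial estimators of polylogarithmic degree, the answer is $2^rT_\star$, for every $n$ from $2$ to $\mathrm{poly}(d)$. The factor $4^r$ is therefore a computational barrier when tasks have few samples, and exponentially many tasks remain necessary when they have many. With only $O(r)$ tasks, such estimators need $d^{\Omega(r)}$ samples, although about $d+\sqrt{2^rd}$ suffice in polynomial time if the tasks label the same inputs. Our main tool is an integration by parts on the orthogonal group that bounds the share of any low-degree representation lying in the hidden subspace.

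## 1 Introduction

Multi-task pretraining is a standard way to obtain features that transfer. A basic question is how many tasks it takes, and how the answer depends on the samples per task and on the available computation.

Collins, Hassani, Soltanolkotabi, Mokhtari and Shakkottai [1] studied this question in a nonlinear model. Each label is a task-specific Boolean function of the signs of $r$ hidden projections of the input. The tasks are diverse: any two distinct sign patterns get equal labels on half of them. They showed that one round of gradient updates on a two-layer ReLU network recovers the hidden subspace from $\tilde O(4^rdr)$ tasks and $\tilde O(4^rd^2)$ samples in total. Their lower bounds concern random features and single tasks. This leaves open whether multi-task pretraining itself needs so many tasks.

In this work we answer that question, both for arbitrary estimators and for low-degree polynomials, a standard proxy for efficient algorithms. The two answers differ by a factor $2^r$ in every regime. The table shows the number of tasks when $2^r\le d$, omitting factors polynomial in $r$ and $\log d$.

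| Samples per task | Guarantee of [1] | Optimal at low degree | Optimal for any estimator |
|---|---|---|---|
| $2\le n\le 2^r$ | $4^rd^2/n$ | $4^rd/n^2$ | $2^rd/n^2$ |
| $2^r\le n\le d$ | $4^rd^2/n$ | $2^rd/n$ | $d/n$ |
| $d\le n\le \mathrm{poly}(d)$ | $4^rd$ | $2^r$ | $1$ |

Our contributions are as follows.

- **A tight gap of $2^r$.** We prove matching upper and lower bounds for the last two columns (Theorem 3.1). The hard instances are the two examples of [1], uniformly random link functions and uniformly random parities.

- **The cost of using fewer tasks.** With $2^{\alpha r}$ tasks and $\alpha<1$, the exponent of $d$ in the sample size grows linearly in $r$. We find its slope, which is half the Gilbert–Varshamov distance (Corollary 3.7). This cost disappears when the tasks share their inputs (Remark 3.8).

- **A lower-bound method for representations.** The usual low-degree likelihood ratio cannot give the middle row of the table. We instead bound directly the energy that a polynomial weight matrix, of any width, places in the hidden subspace (Lemma A.2). The bound allows noiseless labels and growing $r$.

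The computational lower bounds are unconditional theorems about polynomial estimators. For general polynomial-time algorithms, including ReLU training, they are evidence and not proof. Low-degree predictions can fail in other problems [16].

**Notations.** We write $\mathcal H^r=\{-1,1\}^r$, $\mathbb O^{r\times d}$ for the matrices with orthonormal rows, $\chi\{\cdot\}$ for indicators, and $\binom r{<k}=\sum_{j<k}\binom rj$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm of an array. Logarithms are natural. The letters $c,C$ denote sufficiently small and sufficiently large absolute constants, which may change between appearances. Throughout, $r\ge2$, $n\ge2$, $d\ge Cr$, and
$$L:=r+\log d,\qquad T_\star:=1+\frac dn+\frac{2^rd}{n^2}.$$

### 1.1 Related Work

**Multi-task subspace recovery.** Niu et al. [2] and Cai et al. [3] study linear and single-index tasks whose coefficient covariance has smallest nonzero eigenvalue $\lambda$. There, about $d/(\lambda n)+d/(\lambda n)^2$ tasks are statistically optimal, and spectral methods attain this. Setting $\lambda=2^{-r}$ gives two of the three terms of $2^rT_\star$. We show that in the model of [1] this rate is exponentially far from the statistical limit, yet optimal at low degree. Our spectral estimator is the split-sample estimator of [2, 4].

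Our exhaustive search uses the realizability principle of Aliakbarpour et al. [5]. Their general bound makes a pair of samples informative with probability of order $4^{-r}$ here, and we improve this to $2^{-r}$. Bairaktari et al. [6] give a conditional separation between multi-task and attribute-efficient learning for a specially constructed class.

**Multi-index models.** Damian et al. [7] and Latourelle-Vigeant and Misiakiewicz [8] determine exponents of $d$ for efficient learning, with lower bounds for testing. Our higher-order estimator is a simplified form of the one in [7]. Defilippis et al. [9] find gaps for message passing that are polynomial in the number of hidden directions. Our gap is exponential in that number, and it is present even at generative exponent one. For $n=2$ it resembles the gap between $q\log q$ and $q^2$ in planted $q$-coloring [10], with $q=2^r$.

**Low-degree estimation.** Schramm and Wein [11] introduced cumulant bounds for low-degree estimation, and Sohn and Wein [12] sharpened the framework. Tsirkas et al. [13] relate it to the Franz–Parisi potential in Gaussian additive models, and the hypothesis of Lemma A.2 has a similar form. Our model has no additive noise in the hidden directions. The proof combines two classical tools, the cumulant expansion [14] and Schwinger–Dyson identities for Haar measure [15], with an argument that bounds all tensor orders at once.

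## 2 Formulation

### 2.1 Pretraining tasks and data generating model

A hidden matrix $M\in\mathbb O^{r\times d}$ has rows $m_1,\dots,m_r$, and $\Pi:=M^\top M$. Link functions $g_1,\dots,g_T:\mathcal H^r\to\{-1,1\}$ are drawn independently from a distribution $\mathcal T$. For $i\in[T]$ and $a\in[n]$, the learner sees
$$x_{ia}\sim\mathcal N(0,I_d),\qquad y_{ia}=g_i(\operatorname{sign}(Mx_{ia})).$$
All inputs are independent. The *cells* of a matrix $M'\in\mathbb O^{r\times d}$ are the $2^r$ sets on which $\operatorname{sign}(M'x)$ is constant. Each has Gaussian measure $2^{-r}$. We use the diversity condition of [1].

**Assumption 2.1.** For all distinct $z,z'\in\mathcal H^r$, $\ \mathbb P_{g\sim\mathcal T}[g(z)=g(z')]=1/2$.

Equivalently, $\mathbb E[g(z)g(z')]=\chi\{z=z'\}$. In terms of Fourier coefficients,
$$\mathbb E[\hat g(S)\hat g(S')]=2^{-r}\chi\{S=S'\}.\tag{1}$$
Two examples from [1] are the uniform distribution $\mathcal T_{\rm all}$ on all link functions and the uniform distribution $\mathcal T_{\rm s.p.}$ on the parities $\prod_{j\in S}z_j$, $S\subseteq[r]$.

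### 2.2 Learning model and loss

An estimator outputs $\hat P\in\mathbb R^{d\times d}$. Its *loss* is $\|\hat P-\Pi\|_F^2/r$, and its *risk* is the expected loss for Haar-distributed $M$. The zero matrix has risk $1$. Our upper bounds also hold for each fixed $M$.

A matrix computed from the data has *degree $D$* if its entries are polynomials of total degree at most $D$ in the inputs, where $D\ge1$. The coefficients may be arbitrary functions of all the labels and of independent randomness.

We say that *degree $D$ fails* if there is an event $\mathcal E$, of probability at least $0.995$, such that every degree-$D$ matrix $W$ with $d$ columns and any number of rows satisfies
$$\mathbb E\big[\|W\Pi\|_F^2\,\chi\{\mathcal E\}\big]\le10^{-3}\,\mathbb E\big[\|W\|_F^2\,\chi\{\mathcal E\}\big].\tag{2}$$
Thus almost all the energy of $W$ lies in spurious directions, the reverse of the guarantee in [1].

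Failure implies that every degree-$D$ estimator has risk at least $0.99$. Indeed, $\langle\hat P,\Pi\rangle\le\sqrt r\|\hat P\Pi\|_F$. With $s^2=\mathbb E[\|\hat P\|_F^2\chi\{\mathcal E\}]/r$, the risk is therefore at least $0.995-2\sqrt{10^{-3}}\,s+s^2\ge0.994$.

### 2.3 Algorithms

**Exhaustive search.** A matrix $M'\in\mathbb O^{r\times d}$ has a *conflict* if two samples of one task lie in the same cell of $M'$ and have opposite labels. Output $M'^\top M'$ for any $M'$ without a conflict. The true $M$ is one such matrix.

**Moment methods.** Let $h_k(x)=\mathrm{He}_k(x)/\sqrt{k!}$ be the normalized Hermite tensor, reshaped as a $d\times d^{k-1}$ matrix. In particular $h_1(x)=x$. Let $\bar\Phi_i$ and $\tilde\Phi_i$ be the averages of $y\,h_k(x)$ over two disjoint sets of $n'=\lfloor n/2\rfloor$ samples of task $i$, and put
$$\hat\Sigma_k=\sum_{i}\bar\Phi_i\tilde\Phi_i^\top.$$
We output either a power of the rescaled matrix $\hat\Sigma_1$, or the projection onto the top $r$ left singular vectors of $\hat\Sigma_k$. None of these algorithms needs to know $\mathcal T$.

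## 3 Theoretical Results

Let $T_{\rm stat}$ be the least $T$ such that, for every $\mathcal T$ satisfying Assumption 2.1, some estimator has risk at most $1/2$. Define $T_D$ in the same way for degree-$D$ estimators.

**Theorem 3.1 (Task complexity).** *Let $b\ge1$. Suppose $d\ge C$, $r\le d^{1/25}$, $2\lceil\log d\rceil\le D\le d^{1/25}$ and $2\le n\le d^b$. Then*
$$c\,T_\star\le T_{\rm stat}\le CL^3\,T_\star,\qquad \frac{c}{D^8L^{4b+8}}\,2^rT_\star\le T_D\le CL^3\,2^rT_\star .$$

For fixed $b$ and polylogarithmic $D$, the ratio $T_D/T_{\rm stat}$ is $2^{(1+o(1))r}$ whenever $r/\log\log d\to\infty$. For constant $r$, the logarithmic factors hide the gap. The theorem combines the results below, which hold for all $n\ge2$.

**Feature learning guarantees.** The first guarantee needs only a weak form of diversity.

**Theorem 3.2 (Exhaustive search).** *Suppose $\mathbb P[g(z)\ne g(z')]\ge1/4$ for all $z\ne z'$. Let $\epsilon\in(0,1)$ and*
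$$T\ge\frac{Cr\log(d/\epsilon)}{\epsilon}\Big(r+\frac dn+\frac{2^rd}{n^2}\Big).$$
*With probability at least $1-1/d$, every $M'$ without a conflict gives loss at most $\epsilon^2$.*

**Proposition 3.3 (Efficient recovery).** *Under Assumption 2.1, a polynomial-time estimator has risk at most $0.01$ in each of the following cases.*

1. *$T\ge CL^32^rT_\star$. Here the estimator has degree $2\lceil\log d\rceil$.*
2. *For some $k\in[r]$, $\ T\ge Cr\log r\cdot2^r/\binom rk$ and $n\ge C^rd^{(k+1)/2}$.*
3. *The model is changed so that all tasks label the same $n$ inputs, and $T\ge2r+10$ and $n\ge CL^4(d+\sqrt{2^rd})$.*

### 3.1 Negative Results

**No estimator does much better than exhaustive search.** The terms of Theorem 3.2 that involve $n$ are tight up to one logarithm.

**Proposition 3.4.** *If $\mathcal T=\mathcal T_{\rm all}$ and $T\le cr\,(d/n+2^rd/n^2)$, every estimator has risk at least $0.99$.*

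**Low-degree estimators need $2^r$ times as many tasks.** The next two theorems are our main results. The first gives the two terms of $2^rT_\star$ that involve $n$.

**Theorem 3.5 (Random link functions).** *Let $\mathcal T=\mathcal T_{\rm all}$, $d\ge CD^{10}r^5$ and $2^r\ge CL$. Degree $D$ fails if*
$$T\le\frac{c}{(DL)^8}\Big(\frac{2^rd}{n}+\frac{4^rd}{n^2}\Big).$$

For polylogarithmic $n$, this matches the task count $4^rdr$ of [1] up to factors polynomial in $D$ and $L$. The second theorem shows that polynomially many samples per task do not remove the exponential dependence on $r$.

**Theorem 3.6 (Random parities).** *Let $d\ge CD^{10}r^5$, $k\in[r]$ and $n_k:=\big(d/(CD^{10}r)\big)^{k/2}$. Degree $D$ fails in each of the following cases.*

1. *$\mathcal T=\mathcal T_{\rm s.p.}$, $\ T\le c\,2^r/\binom r{<k}$ and $n\le n_k$.*
2. *$\mathcal T$ is uniform on the parities with $|S|\ge k$, and $Tn\le n_k$.*

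**Corollary 3.7 (Tasks against the exponent of $d$).** *Fix $\alpha\in(0,1)$ and $\epsilon>0$. Let $\delta\in(0,1/2)$ have binary entropy $1-\alpha$ bits. Suppose $T=\lceil2^{\alpha r}\rceil$, $r\to\infty$ and $r,D=d^{o(1)}$. Eventually the following hold.*

1. *If $n\ge d^{(\delta/2+\epsilon)r}$, a polynomial-time estimator has risk at most $0.01$ for every $\mathcal T$ satisfying Assumption 2.1.*
2. *If $n\le d^{(\delta/2-\epsilon)r}$, degree $D$ fails for $\mathcal T_{\rm s.p.}$.*

*Proof.* We may take $\epsilon$ small. Apply Proposition 3.3(2) with $k=\lceil(\delta+\epsilon)r\rceil$ and Theorem 3.6(1) with $k=\lfloor(\delta-\epsilon)r\rfloor$. The conditions on $T$ follow from the entropy estimates for binomial coefficients. ∎

**Remark 3.8 (Shared inputs).** Take $T=2r+10$, with $r\to\infty$ and $r,D=d^{o(1)}$. By Theorem 3.6(1), low-degree estimators need $n\ge d^{(1/4-o(1))r}$ for $\mathcal T_{\rm s.p.}$. If the same tasks label common inputs, Proposition 3.3(3) succeeds with about $d+\sqrt{2^rd}$ samples. The hardness thus depends on each task drawing its own inputs.

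**Remark 3.9 (Approximate diversity).** A footnote in [1] observes that the constant $1/2$ in Assumption 2.1 can be perturbed slightly. The distribution in Theorem 3.6(2) is within total variation $r^k2^{-r}$ of $\mathcal T_{\rm s.p.}$, so it perturbs that constant by at most this amount. It nevertheless forces about $d^{k/2}$ samples in total, however they are divided among tasks. Exhaustive search tolerates a perturbation of $1/4$.

## 4 Proof Sketch

We outline the proofs of Theorems 3.5 and 3.6. The full arguments are in Appendix A.

It is not enough to compare the data with a null model of independent labels. The statistic $\operatorname{tr}\hat\Sigma_1$ has mean of order $Tr2^{-r}$, while under the null it has mean zero and variance of order $Td/n^2$. The low-degree likelihood ratio is therefore large once $T\gg4^rd/n^2$. For $n\gg2^r$ this is far below the recovery threshold.

**Step 1: Reduce to cumulants.** Condition on the labels and on some information about the link functions. The inputs are then standard Gaussian outside the hidden subspace. Inside it, their deviation from a Gaussian is described by a cumulant series $\psi$.

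**Step 2: Rotate the hidden frame.** Rotating a hidden direction toward a spurious one preserves the prior. Differentiating gives an identity for $(d-r)\,\mathbb E\|Mw\|^2$, where $w$ is a polynomial in the inputs. The other side pairs $\psi$ with derivatives of $w$ along hidden directions.

**Step 3: Bound all tensor orders at once.** These derivatives are themselves low-degree estimators of tensor powers of $M$. We take the worst case over all tensor orders, allowing a factor $\theta$ for each hidden index. If $\psi$ is small, the identity bounds the square of this worst case by half of itself at every positive order. So the worst case occurs at order zero, where it equals one.

**Step 4: Estimate the cumulants.** A random link function has Fourier coefficients of size about $2^{-r/2}$. If we reveal it, a task contributes about $\sqrt{n2^{-r}}$ to $\psi$. If we hide its overall sign and $n\ll2^r$, the linear term cancels and the contribution is about $n2^{-r}$. Contributions add in squares, and degree $D$ fails when the total is well below $d$. For parities, $\psi$ vanishes up to the order of the smallest parity drawn.

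## 5 Conclusion

Under the diversity assumption of [1], low-degree estimators need $2^r$ times as many tasks as exhaustive search at every polynomial task size, up to factors polynomial in $r$, $\log d$ and the degree. Two questions remain. One is to remove the factors of $D$ and $\log d$ from Theorem 3.5, which would expose the gap for constant $r$. The other is to base the gap on a standard hardness assumption.

## A Proofs of Theorems 3.1, 3.5 and 3.6

### A.1 General lemmas

For a power series $F(t)=\sum_{k\ge0}\langle F_k,t^{\otimes k}\rangle$ with symmetric coefficient tensors, put $|F|_\rho=\sum_k\rho^k\|F_k\|_F$. For a random array $V$, put $\|V\|_{L^2}^2=\mathbb E\|V\|_F^2$.

In this subsection, $Z$, $\Xi$ and $U$ are independent random matrices:

- $Z=(z_{aj})\in\mathbb R^{N\times r}$ has i.i.d. half-normal absolute values. These are independent of its signs, whose joint law is arbitrary.
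- $\Xi=(\xi_{al})\in\mathbb R^{N\times(d-r)}$ is standard Gaussian.
- $U$ is a Haar orthogonal matrix with rows $u_1,\dots,u_d$. Its first $r$ rows form $M$.

We set $X=[Z,\Xi]\,U$, with rows $x_a$, and
$$\psi(t)=\log\mathbb E\,e^{\langle t,Z\rangle}-\tfrac12\|t\|_F^2,\qquad t\in\mathbb R^{N\times r}.$$

The first lemma is a Markov-type inequality.

**Lemma A.1.** *Every polynomial $w$ of degree at most $D$ satisfies $\|\nabla w(X)\|_{L^2}\le4D^2\|w(X)\|_{L^2}$.*

*Proof.* First let $z$ be one half-normal variable, with orthonormal polynomials $\pi_0,\pi_1,\dots$. For a polynomial $h$, integration by parts gives
$$\mathbb E h'=\mathbb E[zh]-\sqrt{2/\pi}\,h(0).$$
Taking $h=z\pi_k^2$ gives $\mathbb E[z^2\pi_k^2]=2k+1$. Taking $h=\pi_k^2$ then gives $\sqrt{2/\pi}\,\pi_k(0)^2=\mathbb E[z\pi_k^2]\le\sqrt{2k+1}$. Taking $h=\pi_i\pi_k$ with $i<k$ gives $|\mathbb E[\pi_i\pi_k']|\le2\sqrt{2k+1}$.

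So differentiation has squared Hilbert–Schmidt norm at most $\sum_{k\le D}4k(2k+1)\le12D^3$ on polynomials of degree at most $D$. Hence $\mathbb E(h')^2\le12D^3\operatorname{Var}h$ for these polynomials. The same holds for a normal variable, where the constant is $D$.

Now condition on $U$ and on the signs of $Z$. The entries of $(Z,\Xi)$ become independent, and they are orthonormal coordinates for $X$. Expand $w$ in products of orthonormal polynomials. Each term involves at most $D$ variables, so the expected one-variable conditional variances of $w$ sum to at most $D\,\mathbb Ew^2$. Thus $\mathbb E\|\nabla w\|_F^2\le12D^4\,\mathbb Ew^2$. ∎

**Lemma A.2 (Energy bound).** *Suppose $\theta\in(0,1]$ satisfies*
$$3D\sqrt r+|\psi|_{16D^2\theta}\le\tfrac14\theta^2\sqrt d.\tag{3}$$
*Then every polynomial map $v:\mathbb R^{N\times d}\to\mathbb R^d$ of degree at most $D$ satisfies*
$$\mathbb E\|Mv(X)\|^2\le\theta^2\,\mathbb E\|v(X)\|^2 .$$

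*Proof.* Throughout, $j$ ranges over $[r]$ and $l$ over $\{r+1,\dots,d\}$.

*Step 1: The worst case over tensor orders.* For $0\le p\le D+1$, let $\mathcal W_p$ be the space of polynomial maps $w:\mathbb R^{N\times d}\to(\mathbb R^d)^{\otimes p}$ of degree at most $D+1-p$. Let $A$ be the least number such that
$$\|M^{\otimes p}w(X)\|_{L^2}\le A\,\theta^p\,\|w(X)\|_{L^2}\quad\text{for all }p\text{ and all }w\in\mathcal W_p.$$
Then $1\le A\le\theta^{-D-1}$. It suffices to show that $A=1$.

Fix $p\ge1$ and $w\in\mathcal W_p$ with $\|w\|_{L^2}=1$. Write tensors in the random frame, so that $w_{i_1\dots i_p}=\langle w,u_{i_1}\otimes\dots\otimes u_{i_p}\rangle$. Call an index *pinned* if it is restricted to $[r]$. The array $\nabla^sw$ has $s$ sample indices and $p+s$ frame indices. We claim that
$$\text{a subarray of }\nabla^sw\text{ with }q\text{ pinned indices has }L^2\text{ norm at most }A\theta^q(4D^2)^s.\tag{4}$$
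To see this, let the other frame indices range over all of $[d]$, which only increases the norm. We may then express those indices in the standard basis. Fixing them and the sample indices leaves an order-$q$ tensor polynomial in $X$ alone. It is zero or has degree at most $D+1-p-s\le D+1-q$. Apply the definition of $A$ to each such slice, sum the squares, and use Lemma A.1 $s$ times.

*Step 2: An identity.* Let $\mathcal L_{jl}$ be the derivative along the rotation with $\dot u_j=u_l$ and $\dot u_l=-u_j$, holding $X$ fixed. If instead $Z$ and $\Xi$ are held fixed, this rotation moves the inputs by $\dot x_a=z_{aj}u_l-\xi_{al}u_j$. Write $\partial_{aj}=u_j^\top\nabla_{x_a}$ and $\partial_{al}=u_l^\top\nabla_{x_a}$. These are the partial derivatives in $z_{aj}$ and $\xi_{al}$.

For a polynomial $F(U,X)$, Haar invariance and Gaussian integration by parts in $\xi_{al}$ give
$$-\mathbb E\,\mathcal L_{jl}F=\sum_a\mathbb E\big[(z_{aj}\partial_{al}-\xi_{al}\partial_{aj})F\big]=\sum_a\mathbb E\big[(z_{aj}-\partial_{aj})\,\partial_{al}F\big].$$
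For a polynomial $h(Z)$, the cumulant expansion reads
$$\mathbb E\big[(z_{aj}-\partial_{aj})h\big]=\sum_{k\ge1}k\,\big\langle\psi_k[(a,j),\cdot\,],\ \mathbb E\nabla_Z^{k-1}h\big\rangle .$$
Indeed, for $h=e^{\langle t,Z\rangle}$ both sides equal $\partial_{t_{aj}}\psi(t)\,\mathbb Eh$, and we may compare Taylor coefficients in $t$.

Apply these formulas to $F_{jl}=\sum_{J\in[r]^{p-1}}w_{jJ}w_{lJ}$ and sum over $j$ and $l$. We obtain
$$-\sum_{j,l}\mathbb E\,\mathcal L_{jl}F_{jl}=\sum_{k\ge1}k\,\langle\psi_k,\mathbb ES_k\rangle,\qquad S_k[(a,j),\cdot\,]:=\nabla_Z^{k-1}\sum_{l,J}\partial_{al}(w_{jJ}w_{lJ}).\tag{5}$$

*Step 3: The left side of (5).* The derivation $\mathcal L_{jl}$ acts on one index at a time. It changes $j$ to $l$, or changes $l$ to $j$ with a minus sign. Hence
$$\sum_{j,l}\mathcal L_{jl}F_{jl}=-(d-r)\|M^{\otimes p}w\|_F^2+r\sum_{l,J}w_{lJ}^2+\sum_{s=2}^p(P_s+Q_s).$$
Here, displaying the first and the $s$-th index and writing $K\in[r]^{p-2}$ for the rest,
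$$P_s=\sum_{j,l,K}w_{jlK}w_{ljK},\qquad Q_s=\sum_K\Big(\sum_jw_{jjK}\Big)\Big(\sum_lw_{llK}\Big).$$
By (4) and Cauchy–Schwarz, $\mathbb E\sum_{l,J}w_{lJ}^2$ and $\mathbb E|P_s|$ are at most $A^2\theta^{2p-2}$. Likewise $\mathbb E|Q_s|\le\sqrt rA\theta^p\cdot\sqrt dA\theta^{p-2}$. Since $p-1\le D$, all terms after the first contribute at most $3D\sqrt{rd}\,A^2\theta^{2p-2}$ in expectation.

*Step 4: The right side of (5).* The product rule splits $S_k$ into $2^k$ arrays. Each is a contraction of a derivative of $w_{jJ}$ with a derivative of $w_{lJ}$. Together the two factors carry $k$ derivatives and $p+(p-1)+(k-1)$ pinned indices.

If $\partial_{al}$ falls on $w_{jJ}$, the array is a matrix product over $(l,J)$. Its Frobenius norm is at most the product of the norms of the factors. If $\partial_{al}$ falls on $w_{lJ}$, we first take a trace over $l$, which costs a factor $\sqrt d$, and then a matrix product over $J$. By (4) and Cauchy–Schwarz,
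$$\|\mathbb ES_k\|_F\le2^k\sqrt d\,A^2\theta^{2p+k-2}(4D^2)^k .$$
Since $k\le2^k$, the right side of (5) is at most $\sqrt d\,A^2\theta^{2p-2}|\psi|_{16D^2\theta}$.

*Step 5: Conclusion.* Combining these bounds with (3) gives
$$(d-r)\|M^{\otimes p}w\|_{L^2}^2\le\tfrac d4A^2\theta^{2p}.$$
Condition (3) forces $d\ge2r$, so $\|M^{\otimes p}w\|^2_{L^2}\le\frac12A^2\theta^{2p}$ for every $p\ge1$. At $p=0$ the defining inequality holds with constant $1$. Thus $A^2\le\max(1,A^2/2)$, and $A=1$. ∎

### A.2 Analysis of the cumulants

Return to the multi-task model, with $N=Tn$. Complete $M$ to a Haar matrix $U$, and let $Z$ have rows $Mx_{ia}$. Let $\omega$ consist of the labels and any function of $g_1,\dots,g_T$.

The labels depend on the inputs only through the signs of $Z$. So, given $\omega$, we are in the setting of Section A.1. Given also its independent randomness, each row of a degree-$D$ matrix is a polynomial map of $X$. To prove (2), it therefore suffices to verify (3), with $\theta^2\le10^{-3}$, on an event of probability at least $0.995$ determined by $\omega$.

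We use two properties of the series norm.

- **(N1)** It is submultiplicative, since symmetrization does not increase the Frobenius norm. Hence $|\sum_i\varphi_iF^i|_\rho\le\sum_i|\varphi_i|\,|F|_\rho^i$.
- **(N2)** Series $F^{(i)}$ without constant terms, in disjoint sets of variables, have orthogonal coefficient tensors. Hence $|\sum_iF^{(i)}|_{\rho/2}^2\le\sum_i|F^{(i)}|_\rho^2$. If they are $n$ copies of one series $F$, up to signs, their sum has norm $\sqrt n\,|F|_\rho$ at radius $\rho$.

For a link function $g$ and $z\sim\mathcal N(0,I_r)$, define
$$G(t)=\mathbb E\big[g(\operatorname{sign}z)\,e^{\langle t,z\rangle-\|t\|^2/2}\big]=\sum_S\hat g(S)\prod_{j\in S}\operatorname{erf}(t_j/\sqrt2).$$
For $\rho\le1/2$, each factor has norm $\sqrt{2/\pi}\int_0^\rho e^{s^2/2}\,ds\le\rho$. Therefore
$$|G|_\rho\le\sum_S|\hat g(S)|\,\rho^{|S|}.\tag{6}$$
If $\omega$ includes the link functions, the samples are conditionally independent. Then $\psi=\sum_i\psi^{(i)}$, where
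$$\psi^{(i)}=\sum_{a}\log\big(1+y_{ia}G_i(t_{ia})\big)+\text{const}.\tag{7}$$
Here and below, the constant is chosen to make the series vanish at zero.

### A.3 Full results

**Proof of Theorem 3.5.** Let $\lambda=\sqrt{20L}$. Let $\mathcal E$ be the event that, for all $i$ and $S$,
$$|\hat g_i(S)|\le\lambda2^{-r/2},\qquad\Big|\sum_ay_{ia}\Big|\le n\lambda2^{-r/2}+\lambda\sqrt n .$$
Since $T\le4^rd$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2T(2^r+1)e^{-10L}\le0.005$. On $\mathcal E$, (6) gives
$$|G_i|_{1/r}\le\eta:=e\lambda2^{-r/2},$$
and $\eta\le1/2$ because $2^r\ge CL$. Put $\zeta=4\lambda\eta\sqrt n$. We choose $\omega$ so that, on $\mathcal E$,
$$|\psi^{(i)}|_{1/r}\le2\min(\zeta,\zeta^2).\tag{8}$$

*Case $\zeta>1$.* Reveal the link functions. By (N1), $|\log(1\pm G_i)|_{1/r}\le2\eta$. Apply (N2) to the positive and the negative samples in (7) separately. This gives $|\psi^{(i)}|_{1/r}\le4\eta\sqrt n\le\zeta$.

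*Case $\zeta\le1$.* Reveal only the unordered pairs $\{g_i,-g_i\}$. These and the labels determine $\mathcal E$, and the tasks remain conditionally independent. Fix a task and drop its index. The two signs are equally likely a priori, so $\exp\psi^{(i)}$ is proportional to
$$\prod_a\big(1+y_aG(t_a)\big)+\prod_a\big(1-y_aG(t_a)\big).$$
Using $1\pm G=\sqrt{1-G^2}\,e^{\pm\operatorname{artanh}G}$, we get
$$\psi^{(i)}=\tfrac12\sum_a\log\big(1-G(t_a)^2\big)+\log\cosh H+\text{const},\qquad H:=\sum_ay_a\operatorname{artanh}G(t_a).$$
The nonconstant part of the first sum has norm at most $\sqrt n\,\eta^2\le\zeta^2$.

Since $\zeta\le1$ implies $n\le2^r$, we have $|\sum_ay_a|\le2\lambda\sqrt n$. Also $|\operatorname{artanh}G|_{1/r}\le2\eta$. Bound the constant term of $H$ by the label sum, and the other terms by (N2). This gives $|H|_{1/r}\le\zeta$. The Taylor coefficients of $\log\cosh$ are those of $-\log\cos$ up to sign, so $|\log\cosh H|_{1/r}\le-\log\cos\zeta\le\zeta^2$. This proves (8).

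By (8), (N2) and the hypothesis on $T$,
$$|\psi|^2_{1/(2r)}\le CL^4\,T\min\big(n2^{-r},n^24^{-r}\big)\le\frac{c'd}{D^8r^4},$$
where $c'$ can be made arbitrarily small by the choice of $c$. Take $\theta=1/(32D^2r)$, so that $16D^2\theta=1/(2r)$. The right side of (3) is $\sqrt d/(4096D^4r^2)$. The term $|\psi|_{1/(2r)}$ is at most half of this. So is $3D\sqrt r$, because $d\ge CD^{10}r^5$. ∎

**Proof of Theorem 3.6.** Reveal the supports $S_1,\dots,S_T$ of the parities. Put $\theta^2=24D\sqrt{r/d}$ and $\rho=32D^2\theta$. Then $\rho^4$ is an absolute constant times $D^{10}r/d$. The hypotheses give $\theta^2\le10^{-3}$, $r\rho^2\le1/2$ and $n_k\le\rho^{-2k}$.

Condition (3) becomes $|\psi|_{\rho/2}\le3D\sqrt r$. If every $S_i$ is nonempty, then (6), (7), (N1) and (N2) give
$$|\psi|_{\rho/2}^2\le4n\sum_i\rho^{2|S_i|}.$$
In case 2 this is at most $4Tn\rho^{2k}\le4$, which suffices.

In case 1, some $|S_i|$ is below $k$ with probability at most $T2^{-r}\binom r{<k}\le c$. Since $\binom r{s+1}\le r\binom rs$ and $r\rho^2\le1/2$,
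$$\mathbb E\sum_i\rho^{2|S_i|}\chi\{|S_i|\ge k\}\le2T2^{-r}\binom rk\rho^{2k}\le2cr\rho^{2k}.$$
By Markov's inequality, with probability at least $1-3c$, all $|S_i|\ge k$ and $\sum_i\rho^{2|S_i|}\le r\rho^{2k}$. On this event $|\psi|_{\rho/2}^2\le4r$. ∎

**Proof of Theorem 3.1.** The upper bounds are Theorem 3.2 with $\epsilon=1/2$ and Proposition 3.3(1). The lower bound on $T_{\rm stat}$ follows from Proposition 3.4 and $T_{\rm stat}\ge1$. If $2^r<CL$, it also gives the lower bound on $T_D$.

Otherwise, Theorem 3.5 supplies the terms $2^rd/n$ and $4^rd/n^2$. For the remaining term, take $k=\lceil4b\rceil$. Since $d/(CD^{10}r)\ge\sqrt d$, we have $n\le n_k$. If $k\le r$, Theorem 3.6(1) gives $T_D\ge c2^r/r^k$. If $k>r$, this bound is trivial. Taking the larger of the two lower bounds completes the proof. ∎

## B Proofs of the Statistical Bounds

**Proof of Theorem 3.2.** Call $M'$ *far* if $\Pi'=M'^\top M'$ has loss greater than $\epsilon^2$. Let $C_u$, $u\in\mathcal H^r$, be the cells of $M'$. For a link function $g$, let $p_u^\pm$ be the probability that a sample lies in $C_u$ and has label $\pm1$. Define
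$$\Delta_g(M')=2^r\sum_up_u^+p_u^-\in[0,1/4].$$

*Step 1: A far matrix mixes the labels.* Since $\|\Pi'-\Pi\|_F^2=2\sum_j(1-\|\Pi'm_j\|^2)$, some $j$ has $\|\Pi'm_j\|^2\le1-\epsilon^2/2$. Let $s(x)=\operatorname{sign}(m_j^\top x)$. Draw $u$ uniformly, and draw $x,x'$ independently from the Gaussian conditioned on $C_u$. Jensen's inequality and the Gaussian arcsine formula give
$$\mathbb E[s(x)s(x')]\le\mathbb E\big[\mathbb E[s(x)\mid M'x]^2\big]=\tfrac2\pi\arcsin\|\Pi'm_j\|^2 .$$
So $x$ and $x'$ lie in different cells of $M$ with probability at least $\arccos(1-\epsilon^2/2)/\pi\ge\epsilon/\pi$. The quantity $2\Delta_g(M')$ is the probability that their labels differ. Hence $\mathbb E_g\Delta_g(M')\ge\epsilon/(8\pi)$.

*Step 2: Uniformity over far matrices.* Suppose the cells are replaced by other sets of measure at most $2^{-r}$. Then $\Delta_g$ changes by at most the total measure of the symmetric differences. In particular, moving each row of $M'$ by at most $\tau$ changes $\Delta_g$ by at most $r\tau$.

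An orthogonal map that fixes the rows of $M$ preserves $\Delta_g$ and the loss. So in this step we may assume that the rows of $M'$ lie in a fixed subspace of dimension $2r$. The far matrices of this form have a $\tau$-net, in maximum row distance, of size at most $(3/\tau)^{2r^2}$. Take $\tau=\epsilon/(200r)$.

By the Chernoff bound, a net point has $\frac1T\sum_i\Delta_{g_i}<\epsilon/(16\pi)$ with probability at most $e^{-c\epsilon T}$. Thus, with probability at least $1-1/(2d)$,
$$\frac1T\sum_i\Delta_{g_i}(M')\ge\frac{\epsilon}{80}\quad\text{for every far }M'.$$
Fix link functions with this property.

*Step 3: Discretization.* Take a $\tau$-net of all far matrices, now with $\tau=\epsilon/(160r\sqrt d)$. It has at most $(3/\tau)^{dr}$ points. For a net point $M''$, shrink its cells by deleting all $x$ with $|\langle m_j'',x\rangle|\le\tau\|x\|$ for some $j$.

The deleted set has measure at most $r\tau\sqrt d=\epsilon/160$. So the quantities $\tilde\Delta_{g_i}$ defined by the shrunken cells have average at least $\epsilon/160$. A conflict inside a shrunken cell is a conflict for every $M'$ within distance $\tau$ of $M''$.

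*Step 4: Conflicts occur.* Let $h=\min(\lfloor n/2\rfloor,2^r)$, and let $p_u^\pm$ now refer to the shrunken cells. Consider a batch of $2h$ samples from a task $g$. Cell $u$ receives both labels with probability at least
$$\big(1-(1-p_u^+)^h\big)\big(1-(1-p_u^-)^h\big)\ge h^2p_u^+p_u^-/4 .$$
These events are increasing functions of disjoint sets of multinomial counts. Such counts are negatively associated [17], so the probability that none of the events occurs is at most the product of the complementary probabilities. That product is at most $\exp(-h^22^{-r}\tilde\Delta_g/4)$.

Each task contains $\lfloor n/(2h)\rfloor$ independent batches. Hence the shrunken cells of $M''$ have no conflict with probability at most $\exp(-c\epsilon T\min(n,n^22^{-r}))$. A union bound over the net gives failure probability at most $1/(2d)$. ∎

**Proof of Proposition 3.4.** Given $M$ and the inputs of one task, its labels are uniform on $2^K$ patterns, where $K$ is the number of occupied cells. Their divergence from uniform labels is $(n-K)\log2$. Now $n-K$ is at most the number of pairs of samples that share a cell. So the mutual information $\mathcal I$ between $M$ and the data satisfies
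$$\mathcal I\le T\min(n,n^22^{-r})\le2crd .$$

Let $0\preceq B\preceq I_d$ have trace $r$. Write a standard Gaussian $r\times d$ matrix as $\Gamma=(\Gamma\Gamma^\top)^{1/2}M$. The two factors are independent and $M$ is Haar. By symmetry, $\mathbb E[\Gamma\mid M]=sM$ for a scalar $s$. Gordon's bound [18] gives $s\ge\mathbb E\sigma_{\min}(\Gamma)\ge\sqrt d-\sqrt r\ge\sqrt d/2$. By Jensen's inequality,
$$\mathbb E\,e^{d\langle B,\Pi\rangle/16}\le\mathbb E\,e^{\operatorname{tr}(\Gamma B\Gamma^\top)/4}=\det(I_d-B/2)^{-r/2}\le e^{r^2/2}.$$

The posterior mean $\bar P$ of $\Pi$ is such a matrix $B$. The Donsker–Varadhan inequality therefore gives $\frac d{16}\mathbb E\langle\bar P,\Pi\rangle\le\mathcal I+r^2/2$. The least possible risk is
$$1-\frac{\mathbb E\langle\bar P,\Pi\rangle}r\ge1-32c-\frac{8r}d\ge0.99 .\qquad∎$$

## C Proof of Proposition 3.3

For a random vector or matrix $Y$, write $\|Y\|_{(p)}=(\mathbb E\|Y\|^p)^{1/p}$. We use three standard facts.

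- **Matrix Rosenthal** ([19], after symmetrization and dilation). Let $Y_1,\dots,Y_K$ be independent $d\times d$ matrices, and let $p\ge2\log(2dK)$. Put $\sigma^2=\max\big(\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\big)$. Then
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_{(p)}\le C\Big(\sqrt p\,\sigma+p\max_i\|Y_i\|_{(p)}\Big).\tag{9}$$
- **Sub-Gaussian sums.** A sum $V$ of $K$ independent centered vectors in $\mathbb R^d$, each with sub-Gaussian norm $O(1)$, has $\|V\|_{(p)}\le C\sqrt{K(d+p)}$.
- **Perturbation.** Suppose $\Sigma\succeq s\Pi$ has the same range as $\Pi$. The projection $\hat P$ onto the top $r$ left singular vectors of $\Sigma+E$ has loss at most $8\|E\|^2/s^2$. This follows from $\|(I-\hat P)\Sigma\|\le2\|E\|$.

**Case 1.** Discard tasks so that $T=\lceil CL^32^rT_\star\rceil$, and let $Y_i=\bar\Phi_i\tilde\Phi_i^\top$ with $k=1$. Given $g_i$, the two factors are independent, with covariance at most $I/n'$ and mean
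$$\mu_i=\sqrt{2/\pi}\sum_j\hat g_i(\{j\})\,m_j,\qquad\|\mu_i\|\le1.$$
By (1), $\mathbb EY_i=\mathbb E\mu_i\mu_i^\top=\beta\Pi$, where $\beta=2^{1-r}/\pi$. Moreover
$$\mathbb EY_iY_i^\top=\mathbb EY_i^\top Y_i\preceq\mathbb E\big[(\|\mu_i\|^2+d/n')(\mu_i\mu_i^\top+I/n')\big]\preceq C\beta T_\star I,$$
and $\|Y_i\|_{(p)}\le C(1+(d+p)/n)\le CpT_\star$.

Put $E=\hat\Sigma_1/(\beta T)-\Pi$, $\kappa=2^rT_\star/T$ and $\ell=\lceil\log d\rceil$. Apply (9) with $p=2\lceil\log(2dT)\rceil=O(L)$. If the constant in $T$ is large, this gives
$$\|E\|_{(2\ell)}\le C(\sqrt{p\kappa}+p^2\kappa)\le\frac1{40\ell}.$$
Output $\hat P=(\Pi+E)^\ell$, which has degree $2\ell$. In its expansion, every word that contains $\Pi$ has rank at most $r$. Hence
$$\|\hat P-\Pi\|_F\le\sqrt d\,\|E\|^\ell+\sqrt r\big((1+\|E\|)^\ell-1\big).$$
By Minkowski's inequality, the $L^2$ norm of the right side is at most $(\sqrt e/40)^\ell+\sqrt r(e^{1/40}-1)\le0.1\sqrt r$.

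**Case 2.** Discard tasks so that $T=\lceil Cr\log r\cdot2^r/\binom rk\rceil$. Let $\Theta_i=\mathbb E[\bar\Phi_i\mid g_i]$. Its columns lie in the range of $\Pi$, and $\|\Theta_i\|_F\le1$ by Bessel's inequality. For $J\subset[r]$ with $|J|=k-1$, put
$$b_{iJ}=\sum_{j\notin J}\hat g_i(J\cup\{j\})\,m_j,\qquad Q_i=\frac1k\sum_Jb_{iJ}b_{iJ}^\top .$$
Contracting the last $k-1$ indices of $\Theta_i$ with $(m_j)_{j\in J}$, in any order, gives $(2/\pi)^{k/2}b_{iJ}/\sqrt{k!}$. Therefore $\Theta_i\Theta_i^\top\succeq(2/\pi)^kQ_i$.

We have $\operatorname{tr}Q_i\le1$, and (1) gives $\mathbb EQ_i=2^{-r}\binom rk\Pi/r$. Thus $\sum_i\mathbb EQ_i=\mu\Pi$ with $\mu\ge C\log r$. The matrix Chernoff bound [20] gives $\sum_iQ_i\succeq\frac\mu2\Pi\succeq\Pi$, except with probability $re^{-\mu/8}\le0.001$.

The errors $\bar N=\bar\Phi_i-\Theta_i$ and $\tilde N=\tilde\Phi_i-\Theta_i$, viewed as vectors, have covariance at most $I/n'$ given $g_i$. So $\mathbb E\|\bar NB\|_F^2\le d\|B\|_F^2/n'$ for fixed $B$, and $\mathbb E\|\tilde N\|_F^2\le d^k/n'$. By independence,
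$$\mathbb E\Big\|\hat\Sigma_k-\sum_i\Theta_i\Theta_i^\top\Big\|_F^2\le T\Big(\frac{2d}{n'}+\frac{d^{k+1}}{n'^2}\Big)\le10^{-3}(2/\pi)^{2k}.$$
The last step uses $n\ge C^rd^{(k+1)/2}$. A rank-$r$ projection always has loss at most $2$, so the perturbation bound gives risk at most $0.008+0.002$.

**Case 3.** Two given cells of $M$ receive the same vector of $T$ labels with probability $2^{-T}$. So, except with probability $2^{-11}$, grouping the inputs by label vector groups them by cell.

Take two disjoint subsamples with independent Poisson$(n/4)$ sizes. They fit among the $n$ inputs except with probability $O(1/n)$. We analyze untruncated Poisson samples grouped by their true cells, and add these two error probabilities at the end.

Let $\bar v_u$ and $\tilde v_u$ be the sums of the inputs of the two subsamples that lie in cell $u$. These vectors are all independent. With $\lambda=n2^{-r}/4$, they have mean $\mu_u=\lambda\sqrt{2/\pi}\,M^\top u$ and covariance $\lambda\Gamma_u$, where $\Gamma_u=\mathbb E[xx^\top\mid\text{cell }u]$. Note that $\operatorname{tr}\Gamma_u=d$ and $\sum_u\Gamma_u=2^rI$.

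We output the projection onto the top $r$ left singular vectors of $\sum_u\bar v_u\tilde v_u^\top$. This matrix has mean $s\Pi$, where $s=\frac2\pi\lambda^22^r$. Put
$$Y_u=\bar v_u\tilde v_u^\top-\mu_u\mu_u^\top,\qquad\kappa=\frac{d(\lambda+1)}s=O\Big(\frac dn+\frac{2^rd}{n^2}\Big)\le\frac{c}{L^4}.$$
Then
$$\sum_u\mathbb EY_uY_u^\top=\sum_u\big(\lambda d\,\mu_u\mu_u^\top+\lambda\|\mu_u\|^2\Gamma_u+\lambda^2d\,\Gamma_u\big)\preceq Cs^2\kappa I,$$
and the same holds for $Y_u^\top Y_u$.

A Poisson$(\lambda)$ count deviates from its mean by $O(\sqrt{\lambda p}+p)$ in $L^{2p}$. Conditioning on that count and using the bound for sub-Gaussian sums gives $\|\bar v_u-\mu_u\|_{(2p)}\le Cp\sqrt{s\kappa}$. Since $\|\mu_u\|\le\sqrt s$, we get $\|Y_u\|_{(p)}\le Cs(p\sqrt\kappa+p^2\kappa)$.

With $p=O(L)$, inequality (9) now yields
$$\Big\|\sum_uY_u\Big\|_{(p)}\le Cs\big(p^2\sqrt\kappa+p^3\kappa\big)\le\frac s{100}.$$
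The perturbation bound and the two error probabilities give risk at most $0.01$. ∎
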